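# STRONG CONVERGENCE OF A HYBRID PROXIMAL POINT ALGORITHM FOR COERCIVE QUASIMONOTONE, UNDERMONOTONE EQUILIBRIUM PROBLEMS WITHOUT DUAL SOLUTIONS OR WEAK CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact hybrid proximal point algorithm of Mashreghi and Nasri for quasimonotone, undermonotone equilibrium problems. The setting is a reflexive Banach space with a suitable Bregman function, for instance a uniformly convex and uniformly smooth space. We keep the two half-spaces of the algorithm and select its regularization parameter by a backtracking rule, which uses the undermonotonicity constant and two moduli of the Bregman function. If the feasible set is bounded, or a weak coercivity condition holds, the iterates converge strongly to a solution. No weak continuity is assumed, and the dual (Minty) problem may have no solution. More generally, we give a necessary and sufficient condition for convergence and identify the limit. For solvable pseudomonotone problems it is the solution nearest to the initial point in Bregman distance. We also obtain an explicit method with the same convergence properties for quasimonotone variational inequalities with a known modulus of continuity on bounded sets.

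*2020 Mathematics Subject Classification*: 90C33, 47J25, 47H05.

*Key words and phrases*: Proximal point algorithm, Strong convergence, Quasimonotonicity, Minty solution, Equilibrium problem, Banach space.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real reflexive Banach space $\mathbb B\ne\{0\}$, and $f:K\times K\to\mathbb R$ has the following properties:

P1: $f$ vanishes on the diagonal;

P2: each function $f(x,\cdot)$ is convex and lower semicontinuous;

P3: each function $f(\cdot,y)$ is upper semicontinuous in the norm topology.

The equilibrium problem EP$(f,K)$ and its dual, or Minty, problem have the solution sets

$$S=\{x\in K: f(x,y)\ge0\ \ \forall y\in K\},\qquad S^d=\{x\in K: f(y,x)\le0\ \ \forall y\in K\}.$$

Coercive quasimonotone problems are solvable [1, 3], although $S^d$ may be empty [12]. The convergence theory of algorithms covers much less, because it usually rests on two further hypotheses.

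The first is $S^d\neq\emptyset$. A dual solution belongs to every separating half-space generated by a proximal or extragradient step, and the standard estimates measure the distance to it. The second is some form of weak continuity, which is used to identify weak cluster points as solutions. Both are required in the weak convergence theorem of Liu and Yang [13] for quasimonotone variational inequalities. Methods that accumulate half-spaces need no generalized monotonicity [16, 18], and there are projection methods that avoid demiclosedness or joint weak continuity [2, 5]. To our knowledge, however, their application to equilibrium problems still requires a dual solution.

Mashreghi and Nasri [14] combined the inexact proximal steps of Iusem and Nasri [10] with the hybrid projection technique of [8, 15, 7]. Their algorithm stores only two half-spaces, and for nonmonotone $f$ its analysis uses both hypotheses. Tang and Wang [17] asked whether weak continuity can be removed. They stated an affirmative answer for three classes of bifunctions, in each of which $S=S^d$. Their proof has a gap, which we discuss in Remark 4.2.

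We show that a suitable choice of the regularization parameter removes both hypotheses. Our results are as follows.

(i) We introduce *anchored solutions*. These are solutions that satisfy a dual inequality only against the points closer to the initial point $x^0$. A quasimonotone problem has one whenever $K$ is bounded, $S^d\ne\emptyset$, or the coercivity condition (C) below holds. If there is one, there is a unique one nearest to $x^0$ (Theorem 2.1 and Corollary 2.1).

(ii) For quasimonotone, undermonotone $f$, the algorithm of [14] with our parameter rule is always well defined. It converges strongly to the nearest anchored solution if there is one. Otherwise the norms of its iterates tend to infinity (Theorem 4.3). The theorem also covers properly quasimonotone bifunctions and the three classes of [17].

(iii) For quasimonotone variational inequalities with a known modulus of continuity on bounded sets, an explicit method satisfies the same alternative, without undermonotonicity (Theorem 5.1). For Lipschitz operators in Hilbert space its step size has a closed form (Corollary 5.1).

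All of these results assume a Bregman function satisfying H1–H5 below. We know of no earlier published method that converges strongly, in infinite dimensions, for such problems when $S^d=\emptyset$.

The idea is that undermonotonicity lets one proximal step certify a ball, centered at the current iterate, that contains no solution. The radius of this ball tells us how much farther from $x^0$ we may place a cut without losing the anchored solution. The price is that the steps are short and the parameters may be unbounded. We do not decide whether the statement of [17] holds for every prescribed bounded parameter sequence.

## 2. Preliminaries

Let $g:\mathbb B\to\mathbb R$ be strictly convex, lower semicontinuous and Gâteaux differentiable. Put

$$D_g(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle,$$

$$\Sigma(x,y)=\langle g'(x)-g'(y),x-y\rangle=D_g(x,y)+D_g(y,x).$$

As in [17], we assume the following throughout.

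H1: Each $D_g(x,\cdot)$ has bounded sublevel sets.

H2: $\inf\{D_g(y,x):x\in C,\ \|y-x\|=t\}>0$ for each bounded set $C$ and each $t>0$.

H3: $g'$ is uniformly continuous on bounded sets.

H4: $g'$ is surjective.

H5: $g(x)-\rho\|x-z\|\to\infty$ as $\|x\|\to\infty$, for all $z\in K$ and $\rho\ge0$.

These conditions hold for $g=\|\cdot\|^s$, $s>1$, in every uniformly convex and uniformly smooth space [10].

**Proposition 2.1.** [9, 10].

(a) *If $C$ is nonempty, closed and convex, then $D_g(\cdot,x)$ has a unique minimizer $\hat x=\Pi_C^g(x)$ on $C$. It satisfies $\langle g'(x)-g'(\hat x),y-\hat x\rangle\le0$ for all $y\in C$.*

(b) *If $D_g(y^k,z^k)\to0$ and one of the two sequences is bounded, then $y^k-z^k\to0$.*

(c) *$g$ and $g'$ are bounded on bounded sets.*

By (b), (c) and H3, we can fix functions $\nu,m:(0,\infty)^2\to(0,\infty)$ such that

$$\min\{\|y\|,\|z\|\}\le M,\quad D_g(y,z)<\nu(M,t)\quad\Longrightarrow\quad\|y-z\|<t,\tag{2.1}$$

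$$\|x\|\le M,\quad\|z-x\|\le t\quad\Longrightarrow\quad\|g'(z)-g'(x)\|\le m(M,t).\tag{2.2}$$

We take $\nu$ nonincreasing in $M$ and nondecreasing in $t$. We take $m$ nondecreasing in both variables, with $m(M,t)\to0$ as $t\to0$. In a Hilbert space with $g=\frac12\|\cdot\|^2$, one can use $\nu=t^2/2$ and $m=t$. Convexity of $D_g(\cdot,x)$ gives

$$D_g(y,x)\ge\frac{\|y-x\|}{t}\,\nu(M,t)\qquad\text{if }\|x\|\le M\text{ and }\|y-x\|\ge t.\tag{2.3}$$

Fix the initial point $x^0\in K$ and write $\phi=D_g(\cdot,x^0)$. This function is strictly convex and Lipschitz on bounded sets, and its sublevel sets are bounded. It satisfies

$$\phi(y)=\phi(x)+D_g(y,x)+\langle g'(x)-g'(x^0),y-x\rangle.\tag{2.4}$$

We also write

$$\hat f(x,y)=f\Big(x,\frac{x+y}2\Big).$$

The function $\hat f(x,\cdot)$ is convex and lower semicontinuous, and $\hat f\le f/2$.

**Definition 2.1.** We keep the labels A2–A4 of [17] and add one condition. The bifunction $f$ is

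A2: *undermonotone*, if for some $\theta>0$ one has $f(x,y)+f(y,x)\le\theta\,\Sigma(x,y)$ on $K\times K$;

A3: *pseudomonotone*, if $f(x,y)\ge0$ implies $f(y,x)\le0$;

A4: *properly quasimonotone*, if $\min_i f(x^i,\bar x)\le0$ for each convex combination $\bar x=\sum_{i=1}^n\lambda_ix^i$ of points of $K$;

A5: *midpoint quasimonotone*, if $\min\{\hat f(x,y),\hat f(y,x)\}\le0$ on $K\times K$.

Condition A4′ is A4 with strict inequality whenever $n\ge2$, the points are distinct and the weights are positive. Condition A4\* requires $\sum_i\lambda_if(x^i,\bar x)\le0$. Finally, $f$ is *quasimonotone* if $\min\{f(x,y),f(y,x)\}\le0$ on $K\times K$.

**Remark 2.1.** Since $\hat f\le f/2$, every quasimonotone bifunction satisfies A5, and hence so does every pseudomonotone one. Conditions A4, A4′ and A4\* also imply A5, as one sees by taking two points with equal weights.

**Proposition 2.2.** [10]. *Assume A2, and let $x\in K$ and $\lambda>\theta$. There is a unique $u\in K$ such that $f(u,y)\ge\lambda\langle g'(x)-g'(u),y-u\rangle$ for all $y\in K$.*

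**Proposition 2.3.** [10]. *Each of A3, A4′ and A4\* implies $S\subset S^d$.*

The next lemma is Minty's argument, applied to $\hat f$. In particular it gives $S^d\subset S$.

**Lemma 2.1.** *Let $p,w\in K$ and $y_t=p+t(w-p)$. If $\hat f(y_t,p)\le0$ for all small $t>0$, then $f(p,w)\ge0$.*

*Proof.* For $0<t<1$, the point $y_t$ is a convex combination of $y_{t/2}$ and $w$ with positive weights. For small $t$ we have $f(y_t,y_{t/2})\le0=f(y_t,y_t)$, so convexity gives $f(y_t,w)\ge0$. Let $t\to0$ and use P3. ∎

The following lemma adapts the alternative of Aussel and Hadjisavvas [1] to condition A5.

**Lemma 2.2.** *Assume A5. Let $C\subset K$ be nonempty, bounded, closed and convex, with $C\cap S=\emptyset$. Then some $p\in C$ satisfies $\hat f(y,p)\le0$ for all $y\in C$.*

*Proof.* The sets $G(y)=\{p\in C:\hat f(y,p)\le0\}$, $y\in C$, are weakly compact. By Fan's lemma [6], they have a common point provided that $\operatorname{conv}\{y^1,\dots,y^n\}\subset\bigcup_iG(y^i)$ for every finite subset of $C$.

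Suppose instead that some $\bar x\in\operatorname{conv}\{y^1,\dots,y^n\}$ has $\hat f(y^i,\bar x)>0$ for all $i$. By lower semicontinuity, $\hat f(y^i,y)>0$ for all $i$ and all $y\in K$ near $\bar x$. For these $y$, A5 gives $\hat f(y,y^i)\le0$ for all $i$, and convexity gives $\hat f(y,\bar x)\le0$. Lemma 2.1 now yields $\bar x\in S$, a contradiction. ∎

We can now describe what will replace the dual solutions.

**Definition 2.2.** A point $p\in S$ is an *anchored solution* if

$$\hat f(y,p)\le0\qquad\text{for all }y\in K\text{ with }\phi(y)<\phi(p).$$

The set of anchored solutions is denoted by $S(x^0)$.

Clearly $S^d\subset S(x^0)\subset S$. To construct anchored solutions we use the set

$$P=\{q\in K: f(q,y)>0\text{ for all }y\in K\text{ with }\phi(y)<\phi(q)\}.$$

**Lemma 2.3.** *Assume A5.*

(a) *If $q\in P$, $y\in K$ and $\phi(y)\le\phi(q)$, then $\hat f(y,q)\le0$.*

(b) *If $q\in P$, $p\in K$ and $\hat f(q,p)\le0$, then $D_g(p,q)\le\phi(p)-\phi(q)$.*

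(c) *If $q\in K\setminus S$ and $f(q,\cdot)\ge0$ on $K\cap\{\phi<R\}$, then $f(q,\cdot)>0$ on that set.*

*Proof.* (a) The case $y=q$ is P1. Otherwise strict convexity gives $\phi((y+q)/2)<\phi(q)$. Hence $\hat f(q,y)>0$, and A5 applies.

(b) Convexity gives $f(q,q+t(p-q))\le0$ for $0\le t\le\frac12$. Since $q\in P$, it follows that $\phi(q+t(p-q))\ge\phi(q)$ for these $t$. Thus $\langle g'(q)-g'(x^0),p-q\rangle\ge0$, and (2.4) gives the claim.

(c) A zero of $f(q,\cdot)$ in this relatively open set would be a local minimizer on $K$, and hence a global one. This would give $q\in S$. ∎

Parts (a) and (b) together show that

$$D_g(q',q)\le\phi(q')-\phi(q)\qquad\text{for }q,q'\in P\text{ with }\phi(q)\le\phi(q').\tag{2.5}$$

In particular, each level of $\phi$ contains at most one point of $P$. The path in the next theorem is an analogue of Browder's regularization path for monotone problems [4], parametrized by the level of $\phi$.

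**Theorem 2.1.** *Assume A5. There are $R^*\in[0,\infty]$ and points $q(R)\in K$ with $\phi(q(R))=R$, defined for all finite $R\in[0,R^*]$, such that:*

(a) *$q(R)\in P\setminus S$ for $R<R^*$;*

(b) *if $R^*<\infty$, then $x^*:=q(R^*)$ is an anchored solution;*

(c) *$R^*<\infty$ if and only if $S(x^0)\ne\emptyset$, and in that case $x^*$ is the unique minimizer of $\phi$ on $S(x^0)$.*

*Proof.* Let $R^*$ be the infimum of those $R\ge0$ for which $P\setminus S$ has no point of level $R$, with $\inf\emptyset=\infty$. This defines $q(R)$ for $R<R^*$ and proves (a).

(b) If $R^*=0$, put $x^*=x^0$. Otherwise (2.5) and (2.1) show that $q(R)$ converges strongly as $R\uparrow R^*$, and we let $x^*$ be its limit. In both cases $\phi(x^*)=R^*$. Passing to the limit with P3, P2 and Lemma 2.3(a), we get

$$f(x^*,y)\ge0\quad\text{and}\quad\hat f(y,x^*)\le0\qquad\text{for }y\in K,\ \phi(y)<R^*.$$

It remains to prove that $x^*\in S$.

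Suppose that $x^*\notin S$. Then $x^*\in P$ by Lemma 2.3(c). Since $S$ is closed by P3, there is $\rho>0$ such that the closed ball of radius $\rho$ about $x^*$ misses $S$. Let $0<\delta<\nu(\|x^*\|+1,\rho)$, and let $p$ be the point that Lemma 2.2 provides for

$$C=\{y\in K:\|y-x^*\|\le\rho,\ \phi(y)\le R^*+\delta\}.$$

Since $x^*\in C$, we have $\hat f(x^*,p)\le0$. Lemma 2.3(b) gives $D_g(p,x^*)\le\delta$, and so $\|p-x^*\|<\rho$.

Consequently, if $w\in K$ and $\phi(w)\le R^*+\delta$, then $p+t(w-p)\in C$ for small $t>0$. Lemma 2.1 gives $f(p,w)\ge0$. As $p\notin S$, Lemma 2.3(c) makes this inequality strict when $\phi(w)<R^*+\delta$. Since $f(p,p)=0$, we conclude that $\phi(p)=R^*+\delta$ and $p\in P\setminus S$.

Thus $P\setminus S$ meets the level $R^*$ and all slightly larger levels. This contradicts the definition of $R^*$.

(c) Let $p\in S(x^0)$ satisfy $\phi(p)\le R^*$. We claim that $p=q(\phi(p))$. This is clear if $\phi(p)=0$. Otherwise, for $R<\phi(p)$ we have $\hat f(q(R),p)\le0$, so Lemma 2.3(b) gives $D_g(p,q(R))\le\phi(p)-R$. Hence $q(R)\to p$ as $R\uparrow\phi(p)$. Also $q(R)\to q(\phi(p))$, by (2.5) or by the definition of $x^*$. This proves the claim.

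By (a), it follows that $\phi(p)=R^*$ and $p=x^*$. Together with (b), this proves (c). ∎

**Corollary 2.1.** *Assume A5 and the coercivity condition*

(C) *there are $\rho>0$ and a bounded set $B\subset K$ such that each $x\in K$ with $\|x\|>\rho$ satisfies $f(x,y)\le0$ for some $y\in B$.*

*Then $S(x^0)\ne\emptyset$. Condition (C) holds if $K$ is bounded or if $S^d\ne\emptyset$.*

*Proof.* Suppose that $R^*=\infty$. Choose $R$ larger than the supremum of $\phi$ on $B\cup\{x:\|x\|\le\rho\}$. Then $q(R)\in P$ violates (C). For bounded $K$, condition (C) is vacuous when $\rho$ is large. If $p\in S^d$, it holds with $B=\{p\}$. ∎

**Example 2.1.** In $\mathbb R^2$, put $a_i=(\cos\frac{2\pi i}3,\sin\frac{2\pi i}3)$, with indices modulo 3. Put $b_i=a_i^\perp-\frac14a_i$, where $\perp$ denotes counterclockwise rotation by a right angle. Let $K$ be the closed ball of radius 2 in the Hilbert space $\mathbb R^2\times\ell^2$, and let $f(x,y)=\langle F(x),y-x\rangle$ with

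$$F(z,\xi)=(1+\|\xi\|)\sum_{i=1}^3\max\Big\{0,\tfrac1{10}-\|z-a_i\|\Big\}\,(b_i,0).$$

The operator $F$ is Lipschitz, so A2 holds for $g=\frac12\|\cdot\|^2$. Its direction is constant over each of the three discs $\|z-a_i\|<\frac1{10}$. For $z$ in the $i$th disc and $z'$ in the $(i-1)$th,

$$\langle b_i,z'-z\rangle\le\tfrac38-\tfrac{\sqrt3}2+\tfrac15\|b_i\|<0.$$

Hence $f$ is quasimonotone.

Since $\sum_i\langle b_i,z-a_i\rangle=\frac34$ for every $z$, there is no dual solution. For the unit vectors $e_n$ of $\ell^2$, we have $f((a_1,e_n),0)=2f((a_1,0),0)>0$. Thus $f(\cdot,0)$ is not weakly upper semicontinuous. The convergence theorems below nevertheless apply.

## 3. Algorithm

In this section A2 holds with constant $\theta$. Fix $\sigma\in[0,1)$ and $\gamma>\theta/(1-\sigma)$, and put $\kappa=1-\sigma-\theta/\gamma>0$.

For $x\in K$ and $\lambda\ge\gamma$, a *$\lambda$-step from $x$* is a pair $(u,v)\in K\times\mathbb B^*$ such that

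$$f(u,y)\ge\langle v,y-u\rangle\quad\forall y\in K,\qquad v=\lambda[g'(x)-g'(u)]+e,\tag{3.1}$$

where $\|e\|\,\|x-u\|\le\sigma\lambda\,\Sigma(x,u)$, and $e=0$ if $u=x$.

Such steps exist by Proposition 2.2. The error test of [14, 17] implies $\|e\|\,\|x-u\|\le\sigma\lambda D_g(u,x)$ by [17, Proposition 3.2], so it is stricter than ours. Every $\lambda$-step satisfies

$$\langle v,x-u\rangle\ge(1-\sigma)\lambda\,\Sigma(x,u),\qquad\|v\|\le2\lambda\|g'(x)-g'(u)\|.\tag{3.2}$$

We shall select a radius $r$ by the scalar test

$$3r\|g'(x)-g'(u)\|+m(\|x\|+1,r)\,(\|x-u\|+r)\le\frac\kappa2\,\Sigma(x,u).\tag{3.3}$$

**Algorithm 3.1.**

**Step 0.** Start from $x^0\in K$.

**Step j.** Given $x^j\in K$, proceed as follows.

(a) Compute a $\gamma$-step from $x^j$ and call its first component $u^j$. If $u^j=x^j$, stop.

(b) Let $r_j$ be the largest of $1,\frac12,\frac14,\dots$ that satisfies (3.3) with $x=x^j$ and $u=u^j$. Put

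$$\omega_j=\nu(\|x^j\|+1,\ r_j/2).\tag{3.4}$$

(c) Compute $\lambda$-steps from $x^j$ for $\lambda=\gamma,2\gamma,4\gamma,\dots$, beginning with the step found in (a). Accept the first one, $(\tilde x^j,v^j)$, for which

$$\phi(\tilde x^j)<\phi(x^j)+\omega_j,\tag{3.5}$$

and denote its parameter by $\gamma_j$.

(d) Put

$$\begin{aligned}H_j&=\{x:\langle v^j,x-\tilde x^j\rangle\le0\},\\ W_j&=\{x:\langle g'(x^0)-g'(x^j),x-x^j\rangle\le0\},\\ x^{j+1}&=\Pi^g_{K\cap H_j\cap W_j}(x^0).\end{aligned}\tag{3.6}$$

The subproblem (3.1) and the update (3.6) are those of [14]. Parts (a)–(c) select $\gamma_j$. We first check that their searches terminate.

**Proposition 3.1.**

(a) *Given $M,\varepsilon>0$, there are $C>0$ and $\bar r\in(0,1]$ with the following property. Whenever $\|x\|\le M$ and $\|x-u\|\ge\varepsilon$,*

$$1+\|x-u\|+\|g'(x)-g'(u)\|\le C\,\Sigma(x,u),\tag{3.7}$$

*and (3.3) holds for every $r\in(0,\bar r]$.*

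(b) *If $(u,v)$ is a $\lambda$-step from $x$ and $r$ satisfies (3.3), then*

$$f(z,u)\le-\frac{\kappa\lambda}2\,\Sigma(x,u)\qquad\text{for all }z\in K\text{ with }\|z-x\|\le r.$$

(c) *The searches in parts (b) and (c) of Algorithm 3.1 are finite.*

*Proof.* (a) By (2.3), $\Sigma(x,u)\ge\nu(M,\varepsilon)\|x-u\|/\varepsilon$. This controls the first two terms of (3.7). For a unit vector $d$, monotonicity of $g'$ gives $\langle g'(u)-g'(x+d),u-x-d\rangle\ge0$. Therefore

$$\langle g'(u)-g'(x),d\rangle\le\Sigma(x,u)+m(M,1)(\|x-u\|+1),$$

which controls the third term.

For $r\le1$, the left side of (3.3) is now at most $(3r+m(M+1,r))\,C\,\Sigma(x,u)$. This gives $\bar r$.

(b) Write $G=\|g'(x)-g'(u)\|$. By A2 and (3.1),

$$f(z,u)\le-\langle v,z-u\rangle+\theta\,\Sigma(z,u).$$

By (3.2), $\langle v,z-u\rangle\ge(1-\sigma)\lambda\Sigma(x,u)-2\lambda Gr$. Moreover,

$$\begin{aligned}\Sigma(z,u)&=\Sigma(x,u)+\langle g'(x)-g'(u),z-x\rangle+\langle g'(z)-g'(x),z-u\rangle\\&\le\Sigma(x,u)+Gr+m(\|x\|+1,r)(\|x-u\|+r).\end{aligned}$$

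Since $\theta\le\lambda\theta/\gamma\le\lambda$, we obtain

$$f(z,u)\le-\lambda\big[\kappa\Sigma(x,u)-3Gr-m(\|x\|+1,r)(\|x-u\|+r)\big].$$

Now apply (3.3).

(c) The first search is finite by (a). For the second, fix $x\in K$ and $\varepsilon>0$. By P2 there is $a>0$ such that $f(x,u)\ge-a(1+\|x-u\|)$ for all $u\in K$. If a $\lambda$-step from $x$ has $\|x-u\|\ge\varepsilon$, then (a) and (b), with $z=x$, give $\kappa\lambda/2\le aC$. Hence the trial points tend to $x^j$ as $\lambda\to\infty$, and (3.5) eventually holds. ∎

It remains to show that the set in (3.6) is nonempty. We isolate the properties needed for this, since they will be used again in Section 5. Neither the next definition nor Proposition 3.2 requires A2.

**Definition 3.1.** A *short-step scheme* is an iteration (3.6), started at $x^0$, in which each step has the following properties:

(S1) $\tilde x^j\in K$, and $f(\tilde x^j,y)\ge\langle v^j,y-\tilde x^j\rangle$ for all $y\in K$;

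(S2) there are $r_j\in(0,1]$ and $u^j\in K$ such that $\sup\{f(z,u^j):z\in K,\ \|z-x^j\|\le r_j\}<0$;

(S3) inequality (3.5) holds, with $\omega_j$ given by (3.4).

If $\nu$ does not depend on its first argument, we allow any $r_j>0$.

By Proposition 3.1(b), Algorithm 3.1 is a short-step scheme.

**Proposition 3.2.** *Assume A5. In a short-step scheme, every set $K\cap H_j\cap W_j$ is nonempty and $\phi(\tilde x^j)<R^*$. If $R\in[0,R^*]$ is finite and $\phi(\tilde x^i)\le R$ for all $i<n$, then*

$$D_g(q(R),x^n)\le R-\phi(x^n).\tag{3.8}$$

*Proof.* By (2.4),

$$W_n=\{x:D_g(x,x^n)\le\phi(x)-\phi(x^n)\}.\tag{3.9}$$

Thus (3.8) says that $q(R)\in W_n$. This holds for $n=0$, since $W_0=\mathbb B$.

Suppose that $x^n$ is defined, that $\phi(\tilde x^i)<R^*$ for $i<n$, and that the assertion (3.8) holds for $n$. We first show that $\phi(\tilde x^n)<R^*$, for which we may assume $R^*<\infty$. Since $x^*\in S$, (S2) gives $\|x^*-x^n\|>r_n$. By (2.1) and (3.8),

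$$\omega_n\le D_g(x^*,x^n)\le R^*-\phi(x^n).$$

Hence $\phi(\tilde x^n)<R^*$ by (S3).

Now take any finite $R$ with $\max_{i\le n}\phi(\tilde x^i)\le R\le R^*$. Then $\hat f(\tilde x^n,q(R))\le0$. This follows from Lemma 2.3(a) if $R<R^*$, and from Theorem 2.1(b) if $R=R^*$. Applying (S1) at the midpoint of $\tilde x^n$ and $q(R)$, we get

$$\langle v^n,q(R)-\tilde x^n\rangle\le2\hat f(\tilde x^n,q(R))\le0.$$

So $q(R)\in K\cap H_n\cap W_n$. Therefore $x^{n+1}$ is defined, and $q(R)\in W_{n+1}$ by Proposition 2.1(a). ∎

## 4. Convergence Analysis

In any short-step scheme $x^{j+1}\in W_j$, so (3.9) gives

$$D_g(x^{j+1},x^j)\le\phi(x^{j+1})-\phi(x^j).\tag{4.1}$$

In particular, $\phi(x^j)$ is nondecreasing. The next lemma shows that the iterates cannot leave the ball in (S2) until a cut is placed at a level higher than all previous ones.

**Lemma 4.1.** *Assume A5 and consider a short-step scheme. Let $j\le n$, and suppose that $R:=\phi(\tilde x^j)\ge\phi(\tilde x^i)$ for all $i<n$. Then*

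$$\|q(R)-x^j\|<r_j/2\qquad\text{and}\qquad\|q(R)-x^n\|<r_j/2.$$

*Proof.* By (3.8), (4.1) and (S3), both $D_g(q(R),x^j)$ and $D_g(q(R),x^n)$ are at most $R-\phi(x^j)<\omega_j$. The first inequality follows from (2.1). If $r_j\le1$, it gives $\|q(R)\|\le\|x^j\|+1$, so (2.1) also yields the second. If $\nu$ does not depend on its first argument, this norm bound is not needed. ∎

This settles the question of termination.

**Theorem 4.1.** *Assume A5. If $x^0\notin S$, then no iterate of a short-step scheme belongs to $S$. If A2 also holds, Algorithm 3.1 stops only when $x^0\in S$, and in that case it stops at $j=0$.*

*Proof.* For $n\ge1$, choose $j<n$ maximizing $\phi(\tilde x^j)$. Lemma 4.1 gives $\|x^n-x^j\|<r_j$, so $x^n\notin S$ by (S2).

In Algorithm 3.1, $u^j=x^j$ implies $x^j\in S$ by (3.1). On the other hand, $u^j\ne x^j$ implies $f(x^j,u^j)<0$ by Proposition 3.1(b). ∎

If $x^0\in S$, then $x^0$ is itself the nearest anchored solution. We therefore turn to infinite sequences. A sequence $\{z^j\}\subset K$ is *asymptotically solving* if $\liminf_jf(z^j,y)\ge0$ for every $y\in K$. The following theorem takes the place of weak continuity.

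**Theorem 4.2.** *Assume A5. Let $\{x^j\}$ be a bounded infinite sequence generated by a short-step scheme, with $\tilde x^j-x^j\to0$. Suppose that $z^j-x^j\to0$ for some asymptotically solving sequence $\{z^j\}$. Then $R^*<\infty$ and $x^j\to x^*$ strongly.*

*Proof.* Let $\ell=\lim_j\phi(x^j)$. Then $\phi(\tilde x^j)\to\ell$ as well. Hence $R=\sup_j\phi(\tilde x^j)$ is finite, and $\ell\le R\le R^*$.

Suppose that this supremum is attained at an index $j$. By Lemma 4.1, for all $n\ge j$,

$$\|x^n-x^j\|\le\|q(R)-x^j\|+r_j/2.$$

The right side is a constant smaller than $r_j$. Thus $\|z^n-x^j\|\le r_j$ for large $n$, and (S2) gives $\limsup_nf(z^n,u^j)<0$. This is impossible for an asymptotically solving sequence.

The supremum is therefore not attained, so $R=\ell$. By (3.8),

$$D_g(q(\ell),x^n)\le\ell-\phi(x^n)\to0.$$

Hence $x^n$ and $z^n$ converge strongly to $q(\ell)$, and P3 gives $q(\ell)\in S$. By Theorem 2.1(a), $\ell=R^*$. ∎

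We come to the main result.

**Theorem 4.3.** *Let $f$ satisfy P1–P3, A2 and A5, and let $g$ satisfy H1–H5. For each $x^0\in K\setminus S$, Algorithm 3.1 generates an infinite sequence, and the following hold.*

(a) *If $S(x^0)\ne\emptyset$, then $\{x^j\}$ and $\{\tilde x^j\}$ converge strongly to the solution*

$$x^*=\operatorname*{argmin}_{p\in S(x^0)}D_g(p,x^0).$$

(b) *If $S(x^0)=\emptyset$, then $\|x^j\|\to\infty$.*

*Proof.* The sequence is well defined and infinite by Propositions 3.1 and 3.2 and Theorem 4.1. Put $\ell=\lim_j\phi(x^j)$. If $\ell=\infty$, then $\|x^j\|\to\infty$. If $R^*<\infty$, then $\ell\le R^*$ by (3.8). In view of Theorem 2.1(c), it suffices to assume $\ell<\infty$ and verify the hypotheses of Theorem 4.2.

The sequence $\{x^j\}$ is then bounded, and $x^{j+1}-x^j\to0$ by (4.1). Since $\omega_j\le\nu(1,\frac12)$, inequality (3.5) shows that $\{\tilde x^j\}$ is bounded too. From (3.2) and $x^{j+1}\in H_j$,

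$$\begin{aligned}(1-\sigma)\gamma_j\Sigma(x^j,\tilde x^j)&\le\langle v^j,x^j-\tilde x^j\rangle\le\langle v^j,x^j-x^{j+1}\rangle\\&\le2\gamma_j\|g'(x^j)-g'(\tilde x^j)\|\,\|x^j-x^{j+1}\|.\end{aligned}$$

Thus $\Sigma(x^j,\tilde x^j)\to0$. By (2.1), H3 and (3.2),

$$\tilde x^j-x^j\to0\qquad\text{and}\qquad v^j/\gamma_j\to0.\tag{4.2}$$

We claim that $u^j-x^j\to0$. Suppose instead that $\|u^j-x^j\|\ge\varepsilon>0$ for all $j$ in an infinite set $J$. By Proposition 3.1(a), $r_j$ is bounded away from zero on $J$. Hence $\omega_j\ge\omega$ on $J$ for some $\omega>0$.

By (4.2), $\tilde x^j\ne u^j$ for large $j\in J$. For these $j$, a step with parameter $\gamma_j/2\ge\gamma$ was computed and rejected. Its first component $w^j$ satisfies $\phi(w^j)\ge\phi(x^j)+\omega$. Since $\phi$ is Lipschitz on bounded sets, $\|w^j-x^j\|\ge\varepsilon'$ for some $\varepsilon'>0$ independent of $j$.

Take $C$ and $\bar r$ from Proposition 3.1(a) for $\varepsilon'$ and a bound on $\{x^j\}$. For large $j\in J$ we have $\|\tilde x^j-x^j\|\le\bar r$. Proposition 3.1(b) applied to the rejected step, followed by (S1) and (3.7), gives

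$$\frac{\kappa\gamma_j}4\,\Sigma(x^j,w^j)\le-f(\tilde x^j,w^j)\le\|v^j\|\,(\|w^j-x^j\|+1)\le C\|v^j\|\,\Sigma(x^j,w^j).$$

So $\|v^j\|/\gamma_j\ge\kappa/(4C)$, which contradicts (4.2). This proves the claim.

Finally, (3.1) and (3.2) for the $\gamma$-steps give

$$f(u^j,y)\ge-2\gamma\|g'(x^j)-g'(u^j)\|\,\|y-u^j\|\qquad\text{for all }y\in K.$$

The right side tends to zero. Thus $\{u^j\}$ is asymptotically solving, and Theorem 4.2 applies with $z^j=u^j$. ∎

**Corollary 4.1.** *Let $f$ satisfy P1–P3 and A2, let $g$ satisfy H1–H5, and let $x^0\in K\setminus S$.*

(a) *Suppose that $f$ is quasimonotone or properly quasimonotone. If $K$ is bounded, or $S^d\ne\emptyset$, or (C) holds, then Algorithm 3.1 converges strongly to a solution of EP$(f,K)$.*

(b) *Suppose that $f$ satisfies one of A3, A4′ and A4\*. Then $x^j\to\Pi_S^g(x^0)$ strongly if $S\ne\emptyset$, and $\|x^j\|\to\infty$ if $S=\emptyset$.*

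*Proof.* Condition A5 holds by Remark 2.1. Part (a) follows from Corollary 2.1 and Theorem 4.3. In (b), Proposition 2.3 gives $S=S(x^0)=S^d$, which is closed and convex, so Theorem 4.3 applies again. ∎

**Remark 4.1.** Compared with [14], Corollary 4.1(a) uses quasimonotonicity and coercivity in place of weak upper semicontinuity and the requirement $S=S^d\ne\emptyset$. Compared with the methods of [16, 18], which need no quasimonotonicity, it requires no dual solution and stores only two half-spaces. The data $B$ and $\rho$ in (C) need not be known. The limit does not depend on $\gamma$, on $\sigma$ or on the errors.

**Remark 4.2.** Corollary 4.1(b) gives the strong convergence asserted in [17, Theorem 4.4], with our parameter rule in place of a prescribed bounded sequence. In the proof given there, inequality (4.9) treats the terms of a sequence as eventually nonnegative because its limit is nonnegative. That argument would show that every weak cluster point of a bounded asymptotically solving sequence is a solution, which is false.

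To see this, let $K$ be the closed ball of radius 2 in $\ell^2$, and put

$$\psi(x)=\inf_{n\ge1}\Big\{\|x-e_n\|+\frac1n\Big\},\qquad f(x,y)=\psi(x)\langle x-e_1,y-x\rangle.$$

The function $\psi$ is Lipschitz. It is positive because $\{e_n\}$ has no convergent subsequence. Hence $f$ satisfies P1–P3, A2 and A3 for $g=\frac12\|\cdot\|^2$, and $S=\{e_1\}$. The sequence $\{e_n\}$ is asymptotically solving, but it converges weakly to $0\notin S$. This example concerns the proof in [17] and does not refute the statement.

**Remark 4.3.** For quasimonotone problems, solvability alone does not imply $S(x^0)\ne\emptyset$. Take $K=\mathbb R$, $g(x)=x^2/2$, $x^0=0$ and $f(x,y)=-|x+1|(y-x)$. Then $S=\{-1\}$ and $S(x^0)=\emptyset$, so the iterates diverge.

## 5. Application to Variational Inequality

Let $F:K\to\mathbb B^*$ be continuous. Then $f(x,y)=\langle F(x),y-x\rangle$ satisfies P1–P3, and EP$(f,K)$ is the variational inequality

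$$\text{find }x\in K\text{ such that }\langle F(x),y-x\rangle\ge0\quad\forall y\in K.\tag{5.1}$$

Here $\hat f=f/2$, so A5 is exactly the quasimonotonicity of $F$:

$$\langle F(x),y-x\rangle>0\quad\Longrightarrow\quad\langle F(y),y-x\rangle\ge0.$$

Theorem 4.3 therefore applies to every continuous, quasimonotone and undermonotone operator.

A modulus of continuity can replace undermonotonicity, and it allows explicit steps. Suppose that we know a function $m_F$, with the same monotonicity and limit properties as $m$, such that

$$\|F(z)-F(x)\|\le m_F(M,t)\qquad\text{for }x,z\in K,\ \|x\|\le M,\ \|z-x\|\le t.\tag{5.2}$$

Such a function exists whenever $F$ is uniformly continuous on bounded subsets of $K$. By (5.2), $F$ is bounded on bounded sets. The next algorithm takes its cut on a segment, as in Iusem and Svaiter [11].

**Algorithm 5.1.**

**Step 0.** Choose $x^0\in K$ and any $\gamma>0$.

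**Step j.** Compute

$$u^j=\operatorname*{argmin}_{y\in K}\{\langle F(x^j),y\rangle+\gamma D_g(y,x^j)\},$$

which exists by H5. If $u^j=x^j$, stop. Otherwise let $r_j$ be the largest $r\in\{1,\frac12,\frac14,\dots\}$ such that

$$\gamma r\|g'(x^j)-g'(u^j)\|+m_F(\|x^j\|+1,r)(\|x^j-u^j\|+r)\le\frac\gamma2\,\Sigma(x^j,u^j).\tag{5.3}$$

Define $\omega_j$ by (3.4). Let $t_j$ be the largest of $1,\frac12,\frac14,\dots$ for which $\tilde x^j=x^j+t_j(u^j-x^j)$ satisfies (3.5) and $\|\tilde x^j-x^j\|\le r_j$. Put $v^j=F(\tilde x^j)$ and define $x^{j+1}$ by (3.6).

**Theorem 5.1.** *Let $F$ be quasimonotone and satisfy (5.2), let $g$ satisfy H1–H5, and let $x^0\in K\setminus S$. Algorithm 5.1 generates an infinite sequence. It converges strongly to the anchored solution nearest to $x^0$ if $S(x^0)\ne\emptyset$, and $\|x^j\|\to\infty$ otherwise. In particular, it converges strongly to a solution of (5.1) if $K$ is bounded, or $S^d\ne\emptyset$, or (C) holds.*

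*Proof.* The optimality condition for $u^j$ is

$$\langle F(x^j),z-u^j\rangle\ge\gamma\langle g'(x^j)-g'(u^j),z-u^j\rangle\qquad\forall z\in K.\tag{5.4}$$

Thus $u^j=x^j$ implies $x^j\in S$. If $u^j\neq x^j$, both searches are finite by continuity, and (5.2)–(5.4) give

$$\langle F(z),z-u^j\rangle\ge\frac\gamma2\,\Sigma(x^j,u^j)>0\qquad\text{for }z\in K,\ \|z-x^j\|\le r_j.\tag{5.5}$$

So Algorithm 5.1 is a short-step scheme. It is well defined by Proposition 3.2, and it never stops by Theorem 4.1.

As in the proof of Theorem 4.3, it suffices to assume that $\phi(x^j)$ is bounded and verify the hypotheses of Theorem 4.2. In that case $\{x^j\}$, $\{\tilde x^j\}$ and $\{v^j\}$ are bounded, and $x^{j+1}-x^j\to0$.

Apply (5.5) at $z=\tilde x^j$. Since $\tilde x^j-u^j=(1-t_j)(x^j-u^j)$, we get $\langle v^j,x^j-u^j\rangle\ge\frac\gamma2\Sigma(x^j,u^j)$. Using $x^{j+1}\in H_j$, we obtain

$$\frac\gamma2\,t_j\Sigma(x^j,u^j)\le\langle v^j,x^j-\tilde x^j\rangle\le\|v^j\|\,\|x^j-x^{j+1}\|\to0.\tag{5.6}$$

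Suppose that $\|u^j-x^j\|\ge\varepsilon>0$ along a subsequence. By (3.7), whose proof involves only $g$, the numbers $r_j$ and $\omega_j$ stay bounded away from zero along it. Hence there is $\eta>0$ such that every trial value $t$ with $t\|u^j-x^j\|\le\eta$ passes both tests. It follows that

$$t_j\|u^j-x^j\|\ge\min\{\varepsilon,\eta/2\}.$$

Together with (3.7), this contradicts (5.6).

Therefore $u^j-x^j\to0$, and so $\tilde x^j-x^j\to0$. By (5.4) and H3, $\{x^j\}$ is asymptotically solving. Theorem 4.2 now applies with $z^j=x^j$. The last assertion follows from Corollary 2.1. ∎

For Lipschitz operators in Hilbert space, no search is needed. Write $P_C$ for the metric projection onto $C$.

**Corollary 5.1.** *Let $\mathbb B$ be a Hilbert space and $g=\frac12\|\cdot\|^2$. Let $F$ be quasimonotone and $L$-Lipschitz on $K$, with $L>0$, and let $x^0\in K\setminus S$. Define*

$$u^j=P_K\big(x^j-F(x^j)/L\big),\qquad d_j=\|x^j-u^j\|,\qquad t_j=\frac{d_j}{100(\|x^j-x^0\|+d_j)},$$

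$$\tilde x^j=x^j+t_j(u^j-x^j),\qquad v^j=F(\tilde x^j),\qquad x^{j+1}=P_{K\cap H_j\cap W_j}(x^0).$$

*Then the conclusions of Theorem 5.1 hold. In the convergent case, $\sum_jd_j^6<\infty$.*

*Proof.* If $d_j=0$, then $x^j\in S$. Otherwise take $\nu(M,t)=t^2/2$ and $r_j=d_j/3$. For $z\in K$ with $\|z-x^j\|\le r_j$, inequality (5.4) with $\gamma=L$ gives

$$\langle F(z),z-u^j\rangle\ge Ld_j(d_j-r_j)-Lr_j(d_j+r_j)=\tfrac29Ld_j^2.$$

Also $\|\tilde x^j-x^j\|\le r_j$, and

$$\phi(\tilde x^j)-\phi(x^j)\le t_jd_j(\|x^j-x^0\|+d_j)=\frac{d_j^2}{100}<\frac{d_j^2}{72}=\omega_j.$$

So this is a short-step scheme, and $d_j>0$ for all $j$ by Theorem 4.1.

If $\{x^j\}$ is bounded, then so are $\{d_j\}$ and $\{v^j\}$. As in (5.6),

$$\tfrac29Lt_jd_j^2\le\|v^j\|\,\|x^{j+1}-x^j\|.$$

Hence $d_j^3\le C\|x^{j+1}-x^j\|$ for some constant $C$, and (4.1) gives $\sum_jd_j^6<\infty$. The proof now ends as that of Theorem 5.1. ∎

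**Remark 5.1.** Theorem 5.1 of [17] concerns undermonotone operators in three classes for which $S=S^d$. The theorem of Liu and Yang [13] treats quasimonotone Lipschitz operators in Hilbert space. It assumes, among other things, a dual solution and sequential weak continuity, and it gives weak convergence. Under (C), which is weaker than the existence of a dual solution, Corollary 5.1 gives strong convergence without weak continuity. In exchange, it requires a known Lipschitz constant, shorter steps, and a projection onto $K$ intersected with two half-spaces.
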